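\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Sharp cost for a coupled parabolic system]{Sharp cost of null controllability for a heat equation coupled with a degenerate parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a heat equation on $(0,1)$ coupled with a parabolic equation with diffusion $x^\alpha$, $0<\alpha<2$, under a switching control. The coupling coefficients are bounded functions of space and time, and the control regions stay away from $x=0$. One control acts on a time interval of length $T/2$, in a region where the corresponding coupling coefficient is bounded below by a positive constant. We prove that, as $T\to0$, the logarithm of the worst-case cost of null controls has exact order $1/T$ if $\alpha<1$, and exact order $T^{-1/(2-\alpha)}\log(1/T)$ if $\alpha\ge1$. For $\alpha\geq1$, fixed $T$ and coefficients bounded by $M\to\infty$, it equals $M^{1/(2-\alpha)+o(1)}$. The lower bounds come from explicit boundary layer solutions. The upper bounds come from a Carleman estimate with a different weight for each equation.
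\end{abstract}

\maketitle

\section{Introduction}

Null controllability is known for large classes of coupled parabolic systems (see the survey \cite{survey}), and its cost usually behaves as for the heat equation. In \cite{FZ}, the cost for the heat equation with a potential bounded by $M$ was estimated by
\begin{equation}\label{classical}
\exp\big(C(1+T^{-1}+MT+M^{2/3})\big).
\end{equation}
The term $T^{-1}$ cannot be improved \cite{Mi04}. In \cite{DZZ}, the exponent $2/3$ was shown to be optimal for systems in even dimensions and in short times. Degeneracy alone does not change the dependence on $T$: in \cite{CMV20}, the cost for $z_t=(x^\alpha z_x)_x$, $1\le\alpha<2$, was shown to be of order $e^{C/T}$. For degenerate systems, cascades were studied in \cite{CT}, and the cost of boundary controls under a Kalman condition was estimated in \cite{HMT}. In \cite{AAHM}, null controllability was proved by Carleman estimates for two weakly degenerate equations with different diffusions and a coupling that need not be of cascade type.

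Switching controls for parabolic equations were studied in \cite{Zu,LZ}. In \cite{LWY}, Liu, Wu and Yang considered a heat equation and a weakly or strongly degenerate equation, with a control that switches between them. Their coupling coefficients depend only on time. They use spectral inequalities, and point out that it is difficult to choose a Carleman weight for this pair of operators.

We determine how far their result on switching controls extends when the coefficients also depend on $x$. Null controllability persists, but \eqref{classical} fails as soon as the degeneracy is strong, and we find the rate that replaces it. To our knowledge, neither this failure nor the matching upper bound was known.

We first fix the notation. Let $I=(0,1)$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(I)$, and let $\|\cdot\|$ be the norm of $L^2(I)$ or $L^2(I)^2$. Put $Av=v_{xx}$ on $\cD(A)=H^2(I)\cap H^1_0(I)$. For $0<\alpha<2$, put $\bar Av=(x^\alpha v_x)_x$. Its domain $\cD(\bar A)$ consists of the $v\in H^2_{\rm loc}((0,1])$ with $v,\,x^{\alpha/2}v_x,\,\bar Av\in L^2(I)$, $v(1)=0$, and
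\[
v(0)=0\quad(0<\alpha<1),\qquad (x^\alpha v_x)(0)=0\quad(1\le\alpha<2).
\]
Let $G_1,G_2\subset I$ be disjoint nonempty open sets, and let $E,F\subset(0,T)$ be measurable. We consider
\begin{equation}\label{sys}
\begin{cases}
y_t=Ay+ay+bz+\chi_E\chi_{G_1}u,&(x,t)\in I\times(0,T),\\
z_t=\bar Az+cy+dz+\chi_F\chi_{G_2}u,&(x,t)\in I\times(0,T),\\
y(0)=y_0,\quad z(0)=z_0,
\end{cases}
\end{equation}
where $V=(a,b,c,d)\in L^\infty(I\times(0,T);\R^4)$. The two systems of \cite{LWY} have $F=E$ and $F=(0,T)\setminus E$, respectively. We write $\|V\|_\infty$ for the largest of the four $L^\infty$ norms. The \emph{cost} $K(T,V)\in[0,\infty]$ is the least $K$ such that every $(y_0,z_0)\in L^2(I)^2$ is driven to zero at time $T$ by a control with $\|u\|_{L^2(I\times(0,T))}\le K\|(y_0,z_0)\|$. Set
\[
\Phi_\alpha(T)=\begin{cases}T^{-1},&0<\alpha<1,\\ T^{-\frac1{2-\alpha}}\log(e+T^{-1}),&1\le\alpha<2,\end{cases}
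\qquad \theta=\max\Big\{\frac23,\frac1{2-\alpha}\Big\}.
\]

Our first two results are lower bounds. In both of them we assume that
\begin{equation}\label{delta}
G_1\cup G_2\subset(\delta,1)\quad\text{for some }\delta>0,
\end{equation}
and the positive constants $c_0,T_0,M_0$ depend only on $\alpha$ and $\delta$.

\begin{theorem}\label{thmT}
Let $1\le\alpha<2$ and assume \eqref{delta}.
\begin{itemize}
\item[(1)] For each $T\in(0,T_0)$ there is $V\in C^\infty(\bar I\times[0,T];\R^4)$, with $a=d=0$, $\|V\|_\infty\le1$ and $c=1$ for $x\ge\delta$, such that for all $E,F$,
\begin{equation}\label{lowT}
K(T,V)\ge\exp\big(c_0\Phi_\alpha(T)\big).
\end{equation}
\item[(2)] There is a single $V\in L^\infty(I\times(0,1);\R^4)$, with $a=d=0$, $\|V\|_\infty\le1$ and $c=1$ for $x\ge\delta$, for which \eqref{lowT} holds along a sequence $T\to0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thmM}
Let $0<\alpha<2$ and assume \eqref{delta}. For each $M\ge M_0$ there is a time-periodic $V$, with $a=0$, $|b|,|c|\le1$, $|d|\le M$ and $c=1$ for $x\ge\delta$, such that for all $T>0$ and all $E,F$,
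\[
K(T,V)\ge T^{-1/2}\exp\Big(c_0M^{\frac1{2-\alpha}}(\log M)^{-\frac\alpha{2-\alpha}}\Big).
\]
\end{theorem}

For the upper bound we use the sign conditions of \cite{LWY}, imposed only on the control regions. Here $l_0>0$, and $J$ is a nonempty open interval.
\begin{itemize}
\item[$(H_1)$] $J\subset E$, and either $c\ge l_0$ on $G_1\times J$ or $c\le-l_0$ on $G_1\times J$.
\item[$(H_2)$] $J\subset F$, and either $b\ge l_0$ on $G_2\times J$ or $b\le-l_0$ on $G_2\times J$.
\end{itemize}

\begin{theorem}\label{thmU}
Let $0<\alpha<2$, $T>0$ and $\|V\|_\infty\le M$. If $(H_1)$ or $(H_2)$ holds, then \eqref{sys} is null controllable, and with $C=C(\alpha,G_1,G_2,l_0)$,
\[
K(T,V)\le\exp\Big(C\big(1+\Phi_\alpha(|J|)+MT+M^\theta\big)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{delta}, and take $E=(0,T/2)$ and $F=(T/2,T)$. For $M\ge1$, let $\mathcal K(T,M)$ be the supremum of $K(T,V)$ over all $V$ with $\|V\|_\infty\le M$ and $c\ge1$ on $G_1\times(0,T)$.
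\begin{itemize}
\item[(1)] If $0<\alpha<2$ and $M$ is fixed, then $\log\mathcal K(T,M)\asymp\Phi_\alpha(T)$ as $T\to0$.
\item[(2)] If $1\le\alpha<2$ and $T$ is fixed, then $\log\mathcal K(T,M)=M^{\frac1{2-\alpha}+o(1)}$ as $M\to\infty$.
\end{itemize}
\end{corollary}

We add some comments on these results.

\begin{remark}
The rate has the following origin. In time $T$, the degenerate diffusion spreads from $x=0$ over a layer of width $T^{1/(2-\alpha)}$. The solution $e^{-mx}\cos(2m^2t-mx)$ of the heat equation loses only a power of $m$ across a layer of width $(\log m)/m$. When the two widths agree, a bounded coupling lets this wave absorb the tail of the degenerate component. Only a signal of size $e^{-\delta m}$ then reaches the control regions. Cutting off one solution where another dominates is an idea familiar from Meshkov's example \cite{Me}, which was applied to observability in \cite{DZZ}.
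\end{remark}

\begin{remark}
For $\alpha\ne1$, the interpolation inequality in \cite[Proposition 3.2]{LWY} has a constant $Ce^{C/T^3}$ on intervals of length $T$. For $\alpha\ge5/3$, the solutions built for Theorem \ref{thmT} show that it cannot hold uniformly over $\|V\|_\infty\le1$. No other fixed power of $1/T$ works for all $\alpha<2$ either. Our examples depend on both $x$ and $t$. We do not determine the sharp cost for coefficients that depend on $t$ alone.
\end{remark}

\begin{remark}
Theorem \ref{thmU} contains \cite[Theorem 1.2]{LWY}, and our proof is independent of that paper. The argument there splits the system into pairs of Fourier modes. This splitting is not available for nonzero coupling, because $A$ and $\bar A$ have different eigenfunctions.
\end{remark}

\begin{remark}
The sign condition cannot simply be dropped, even if $E=F=(0,T)$, so \cite[Theorem 1.1]{LWY} does not extend to $x$-dependent coefficients. Suppose that $\bar G_1,\bar G_2$ are disjoint subsets of $I$. Choose $\vartheta_j$ vanishing on $G_j$, such that $1-\vartheta_1,\,1-\vartheta_2\in C_c^\infty(I)$ have disjoint supports. Let $(\lambda_1,e_1)$ and $(\bar\lambda_1,\bar e_1)$ be the first eigenpairs of $-A$ and $-\bar A$, and take
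\[
a=\lambda_1,\quad d=\bar\lambda_1,\quad c=-([A,\vartheta_1]e_1)/\bar e_1,\quad b=-([\bar A,\vartheta_2]\bar e_1)/e_1 .
\]
Then $(\vartheta_1e_1,\vartheta_2\bar e_1)$ is an unobserved stationary solution of the adjoint system \eqref{adj}.
\end{remark}

Section 2 collects auxiliary facts. In Section 3 we construct the boundary layer and prove Theorems \ref{thmT} and \ref{thmM}. In Section 4 we establish the observability estimates and prove Theorem \ref{thmU} and Corollary \ref{cor}.

\section{Notations and Auxiliary Conclusions}

We write
\[
\beta=2-\alpha,\qquad \sigma=\max\{1-\alpha,0\},\qquad \rho(x)=\frac2\beta x^{\beta/2},
\]
and $m$ is a large real parameter. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of ``large'', depend only on $\alpha,\delta$ in Section 3 and only on $\alpha,G_1,G_2,l_0$ in Section 4.

After replacing $t$ by $T-t$ in $V$, $E$, $F$ and $J$, without changing their names, the adjoint system for $U=(w,p)$ reads
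\begin{equation}\label{adj}
w_t=Aw+aw+cp,\qquad p_t=\bar Ap+bw+dp .
\end{equation}
By duality, $K(T,V)$ is the best constant in
\begin{equation}\label{obs}
\|U(T)\|\le K\,\|\chi_E\chi_{G_1}w+\chi_F\chi_{G_2}p\|_{L^2(I\times(0,T))}.
\end{equation}
The operators $A$ and $\bar A$ are self-adjoint and nonpositive (see \cite{CMV08}). Hence, away from $t=0$, solutions are $H^1$ in time with values in $L^2(I)^2$, and $L^2$ in time with values in $\cD(A)\times\cD(\bar A)$. If $\|V\|_\infty\le M$ and $t_1\le t_2$, then
\begin{equation}\label{energy}
\|U(t_2)\|^2+2\int_{t_1}^{t_2}\big(\|w_x\|^2+\|x^{\alpha/2}p_x\|^2\big)dt\le e^{4M(t_2-t_1)}\|U(t_1)\|^2 .
\end{equation}

Every $v\in\cD(\bar A)$ satisfies
\begin{equation}\label{trace}
xv^2\to0,\qquad x^\alpha v_xv\to0\qquad\text{as }x\to0 .
\end{equation}
The first limit holds because $xv^2\in W^{1,1}(I)$ and $v\in L^2(I)$. The second follows from $v(0)=0$ if $\alpha<1$, and from $|x^\alpha v_x|\le x^{1/2}\|\bar Av\|$ if $\alpha\ge1$.

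For $\Theta\in C^\infty([0,\infty))$ and $\Lambda>0$, a direct computation gives
\begin{equation}\label{radial}
\bar A\big(x^\sigma\Theta(\Lambda x^\beta)\big)=\Lambda\beta^2x^\sigma\Big(r\Theta''(r)+\frac{1+2\sigma}\beta\Theta'(r)\Big),\qquad r=\Lambda x^\beta .
\end{equation}
Such a function belongs to $\cD(\bar A)$ once it is cut off near $x=1$.

For $\alpha\ge1$, put $\nu=1/\beta-1\ge0$ and normalize the Bessel and Hankel functions by
\[
\mathcal J(r)=\Gamma(\nu+1)(2/r)^\nu J_\nu(r),\qquad \mathcal H(r)=\Gamma(\nu+1)(2/r)^\nu H^{(1)}_\nu(r).
\]
We use the following classical facts \cite{Wa}. The function $\mathcal J$ is even and entire, with $\mathcal J(0)=1$ and $|\mathcal J|\le1$ on $\R$, and $v=\mathcal J(k\rho(x))$ solves $(x^\alpha v_x)_x=-k^2v$. The function $\mathcal H$ is holomorphic for $\Re r>0$, and $\mathcal J=\Re\mathcal H$ on $(0,\infty)$. Hankel's asymptotic formula and Cauchy's estimates give
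\begin{equation}\label{hankel}
|\mathcal H^{(j)}(r)|\le C(j,\nu)e^{-\Im r}\qquad(\Re r\ge1).
\end{equation}

The next lemma provides solutions that stay concentrated during a whole time interval. It accounts for the logarithm in $\Phi_\alpha$.

\begin{lemma}\label{conc}
Fix $R\ge1$ and put $\mu=R\log m$. For $0\le s\le1/(10R)$, let
\[
k_s=m^{1/5}e^{-\mu s},\qquad f_s(k)=\frac{k^2}\mu\Big(\frac12-\log\frac k{k_s}\Big)=f_0(k)-sk^2 .
\]
Let $H$ be holomorphic for $\Re k>0$, with $|H(k)|\le|k|^6e^{-\Im k}$ when $\Re k\ge1$ and $\Im k\ge0$. If $m\ge m(R)$, then
\[
\Big|\int_1^{m^{1/4}}H(k)e^{f_s(k)}dk\Big|\le m^{2-R/4}\int_1^{m^{1/4}}e^{f_s(k)}dk .
\]
\end{lemma}

\begin{proof}
We have $m^{1/10}\le k_s\le m^{1/5}$ and $f_s'(k)=-(2k/\mu)\log(k/k_s)$. Thus $f_s$ increases on $(0,k_s)$ and decreases on $(k_s,\infty)$. Since $f_s''(k_s)=-2/\mu$ and $f_s'''(k)=-2/(\mu k)$,
\[
f_s(k_s+\zeta)=f_s(k_s)-\zeta^2/\mu+o(1)\qquad(\zeta\in\mathbb C,\ |\zeta|\le2\mu),
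\]
uniformly in $s$ and $\zeta$. In particular, $\int_1^{m^{1/4}}e^{f_s}dk\ge e^{f_s(k_s)}$.

Replace the segment $[k_s-\mu,k_s+\mu]$ by the other three sides of the rectangle of height $\mu/2$ above it. At a point $k=k_s+\xi+i\eta$ of these sides,
\[
|He^{f_s}|\le2m^{3/2}e^{f_s(k_s)}\exp\Big(\frac{\eta^2-\xi^2}\mu-\eta\Big)\le2m^{3/2}e^{f_s(k_s)}e^{-\mu/4}.
\]
By monotonicity, the last bound also holds on the remaining real segments. The contour has length at most $2m^{1/4}$, and the lemma follows.
\end{proof}

\section{Lower Bounds for the Cost of Null Controllability}

\subsection{A Boundary Layer Construction}
In this section,
\[
x_0=\frac{\log m}m,\qquad x_1=m^{-4/\beta}.
\]
For large $m$ we have $2x_1<1/m<x_0<\delta/4$.

\begin{proposition}\label{layer}
Let $0<\alpha<2$. There is $n=n(\alpha)\ge1$ such that the following holds for large $m$, on any closed time interval. Let $\varpi$ be a nonzero finite positive measure on $[0,m^{3/2}]$, and put $g(t)=\int e^{-\lambda t}d\varpi(\lambda)$. Let $d=d(x)$ satisfy $|d|\le m^3$. Suppose that $P=x^\sigma\Theta(x^\beta,t)$, with $\Theta$ real and smooth, solves $P_t=(x^\alpha P_x)_x+dP$ for $0<x\le2x_0$, and that
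\begin{itemize}
\item[(i)] $|P|\le g$ for $x\le2x_0$, and $P\ge x_1g$ for $x_1\le x\le2x_1$;
\item[(ii)] $|\partial_x^j\partial_t^lP|\le m^{-n}g$ for $x_0\le x\le2x_0$ and $j+l\le3$.
\end{itemize}
Then there are $b,c$, with $|b|,|c|\le1$ and $c=1$ for $x\ge\delta$, and a solution $U$ of \eqref{adj} with $a=0$, such that
\begin{equation}\label{size}
\|U(t)\|\ge x_1^{3/2}g(t),\qquad \|e^{mx/2}U(t)\|\le3m\,g(t).
\end{equation}
If $d=0$, then $b$ and $c$ are smooth. If $\varpi$ is the unit mass at $0$ and $P$ is independent of $t$, then $b,c,U$ are periodic in time.
\end{proposition}

\begin{proof}
Fix a smooth $\vartheta:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

{\it Step 1. An oscillating heat wave.} For $0\le\lambda\le m^{3/2}$, let $\zeta=\sqrt{2im^2-\lambda}=(1+i)m+O(m^{1/2})$, and set
\[
W(x,t)=\int e^{(2im^2-\lambda)t}\big(e^{-\zeta x}-e^{-\zeta(2-x)}\big)d\varpi(\lambda).
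\]
Then $W_t=W_{xx}$ and $W(1,t)=0$. Moreover $|\partial_x^j\partial_t^lW|\lesssim m^{j+2l}e^{-mx/2}g$ on $I$ for $j+l\le3$. Let $Z=g(t)e^{2im^2t-(1+i)mx}$. Since $m^{1/2}x_0\to0$ and $\varpi$ is positive,
\[
W=(1+o(1))Z,\qquad W_x=-(1+i+o(1))mZ\qquad(x\le2x_0),
\]
uniformly. We have $(\Re Z)^2+(\Re((1+i)Z))^2\ge|Z|^2/3$, and $|Z|\ge m^{-2}g$ for $x\le2x_0$. Hence
\begin{equation}\label{nonvan}
(\Re W)^2+(\Re W_x)^2\ge\tfrac14m^{-4}g^2\qquad(x\le2x_0).
\end{equation}

{\it Step 2. The heat component.} Put $\eta=x_1^4$ and $w=\eta\,\vartheta(x/x_1)\Re W$. Then $w(t)\in\cD(A)$. The function $w_t-w_{xx}$ vanishes outside $[x_1,2x_1]$ and is $O(\eta x_1^{-2}g)$. Define
\[
c=\frac{w_t-w_{xx}}P\ \text{ for }x\in[x_1,2x_1],\qquad c=\vartheta(2x/\delta)\ \text{ elsewhere}.
\]
By (i), $c$ is smooth and $c=O(x_1)$ on $[x_1,2x_1]$, so $|c|\le1$. The equation $w_t=Aw+cp$ holds for every $p$ that equals $P$ for $x\le x_0$ and vanishes for $x\ge2x_0$.

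{\it Step 3. The degenerate component.} Let $\mathcal L=\partial_t-\bar A-d$ and $P_0=(1-\vartheta(x/x_0))P$. The error $\mathcal LP_0=[\bar A,\vartheta(x/x_0)]P$ is supported in $[x_0,2x_0]$ and involves only $P$ and $P_x$. We cannot divide it by $w$, which has zeros, so we first correct $P_0$. By \eqref{nonvan} we may define
\[
r=\frac{\mathcal LP_0}{2x^\alpha(w^2+w_x^2)},\qquad p=P_0+w^2r,
\]
with $r=0$ outside $[x_0,2x_0]$. The product rule gives
\[
\mathcal L(w^2r)=-2x^\alpha w_x^2r+w\big(2r(w_t-(x^\alpha w_x)_x)-4x^\alpha w_xr_x+w\mathcal Lr\big).
\]
Therefore $\mathcal Lp=bw$, where
\[
b=2x^\alpha wr+2r\big(w_t-(x^\alpha w_x)_x\big)-4x^\alpha w_xr_x+w\mathcal Lr .
\]
Also $p(t)\in\cD(\bar A)$, so $U=(w,p)$ solves \eqref{adj}.

{\it Step 4. Estimates.} On $[x_0,2x_0]$ we have $x\ge1/m$ and $w^2+w_x^2\ge m^{-4}\eta^2g^2/4$, and the derivatives of $w$ of order at most three are $O(m^6\eta g)$. By (ii) and the quotient rule, the derivatives of $r$ of order at most two are $O(m^{N-n}\eta^{-2}g^{-1})$, where $N$ is an absolute constant. It follows that
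\[
b=O(m^{N+9-n}\eta^{-1}),\qquad w^2r=O(m^{N-n}g).
\]
Take $n=N+10+16/\beta$. For large $m$ we get $|b|\le1$ and $|p|\le2g$.

The first inequality in \eqref{size} follows from (i). The second follows from $|w|\lesssim\eta e^{-mx/2}g$ and from $e^{mx/2}\le m$ on the support of $p$. The last two assertions can be read from the formulas.
\end{proof}

Since $g$ is nonincreasing, \eqref{delta}, \eqref{obs} and \eqref{size} give, for these coefficients and all $E,F$,
\begin{equation}\label{cost}
K(T,V)\ge\frac{x_1^{3/2}e^{\delta m/2}}{3m\sqrt T}\,\frac{g(T)}{g(0)}\ge T^{-1/2}e^{\delta m/3}\,\frac{g(T)}{g(0)} .
\end{equation}

\subsection{Short Times and Large Coefficients}

\begin{proof}[Proof of Theorem \ref{thmT}]
{\it Step 1.} We prove (1). Let $R=4(n+6)$, $\rho_0=\rho(x_0)$ and
\[
T(m)=\frac{\rho_0^2}{10R}=\frac2{5R\beta^2}\Big(\frac{\log m}m\Big)^\beta .
\]
Every small $T$ equals $T(m)$ for some large $m$, and then $m\asymp\Phi_\alpha(T)$. For $0\le t\le T$, with $f_0$ as in Lemma \ref{conc}, set
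\[
P(x,t)=\int_1^{m^{1/4}}e^{f_0(k)}e^{-k^2t/\rho_0^2}\,\mathcal J\big(k\rho(x)/\rho_0\big)\,dk .
\]
This is a smooth function of $(x^\beta,t)$, and it solves the degenerate equation with $d=0$. Let $\varpi$ be the image of the measure $e^{f_0(k)}dk$ on $[1,m^{1/4}]$ under $k\mapsto k^2/\rho_0^2$. Since $\beta\le1$, we have $\rho_0^2\ge x_0\ge1/m$, so $\varpi$ is supported in $[0,m^{3/2}]$.

For $x\le2x_1$, the argument of $\mathcal J$ is $O(m^{3/4-2})$. Hence (i) follows from $|\mathcal J|\le1$ and $\mathcal J(0)=1$. To check (ii), use the variables $s=t/\rho_0^2\in[0,1/(10R)]$ and $\xi=(x/x_0)^{\beta/2}\in[1,2]$. By \eqref{hankel} and Lemma \ref{conc}, for $j+l\le3$,
\[
\partial_\xi^j\partial_s^lP=\Re\int_1^{m^{1/4}}k^j(-k^2)^l\,\mathcal H^{(j)}(k\xi)\,e^{f_s(k)}dk=O(m^{2-R/4}g).
\]
Returning to $(x,t)$ costs a factor $O(m^3)$. This gives $O(m^{-n-1}g)$, so (ii) holds.

Finally, $g(T)/g(0)\ge e^{-\sqrt m}$, because $k^2s\le\sqrt m$. Thus \eqref{cost} yields $K(T,V)\ge e^{\delta m/4}$, which proves (1).

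{\it Step 2.} We prove (2). Let $V_m$ and $U_m$ be the coefficients and the solution of \eqref{adj} from Step 1. Continue $U_m$ beyond $T(m)$, with arbitrary coefficients bounded by $1$. Multiplying \eqref{adj} by $e^{mx}U_m$ gives
\[
\frac d{dt}\|e^{mx/2}U_m\|^2\le\Big(\frac{m^2}2+4\Big)\|e^{mx/2}U_m\|^2 .
\]
By Duhamel's formula, $U_m(T(m)+t)\to U_m(T(m))$ as $t\downarrow0$, uniformly over these coefficients. So there is $\e(m)\in(0,T(m)]$ such that, during an additional time $\e(m)$, the weighted norm at most doubles and $\|U_m\|$ loses at most half its value.

Choose $m_1$ large and $m_j\to\infty$ with $T(m_{j+1})\le\e(m_j)/2$. Put $T_j=\sum_{l\ge j}T(m_l)$, so that $T_{j+1}\le\e(m_j)$ and $T_j\le2T(m_j)$. In the time variable of \eqref{sys}, define $V(x,t)=V_{m_j}(x,T_j-t)$ for $T_{j+1}<t<T_j$, and $V=(0,0,1,0)$ for $t>T_1$.

For the horizon $T_j$, the adjoint system has the solution $U_{m_j}$, continued for the additional time $T_{j+1}$. As in \eqref{cost}, we obtain $K(T_j,V)\gtrsim e^{\delta m_j/4}$. Since $m_j\asymp\Phi_\alpha(T_j)$, this proves (2).
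\end{proof}

\begin{proof}[Proof of Theorem \ref{thmM}]
Let $\varpi$ be the unit mass at $0$, so that $g=1$. Put
\[
\Lambda=(n+4)^2m^\beta(\log m)^\alpha,\qquad P=x^\sigma e^{-\sqrt{1+\Lambda x^\beta}},\qquad d=-\frac{(x^\alpha P_x)_x}P .
\]
The function $\Theta(r)=e^{-\sqrt{1+r}}$ satisfies $|\Theta'|+r|\Theta''|\le\Theta$. By \eqref{radial}, $|d|\le C_\alpha\Lambda\le m^3$ for some constant $C_\alpha$ and large $m$.

Condition (i) holds because $\Lambda x_1^\beta\to0$ and $\sigma<1$. Since $\Lambda x_0^\beta=(n+4)^2\log^2m$, we have $P\le m^{-n-4}$ on $[x_0,2x_0]$. Each derivative in $x$ costs a factor $O(x_0^{-1}\log m)=O(m)$ there, so (ii) holds.

Choose $m$ with $C_\alpha\Lambda=M$. Then $m\asymp M^{1/\beta}(\log M)^{-\alpha/\beta}$. Proposition \ref{layer} gives periodic coefficients and a periodic solution $U$ on $\R$. Use these coefficients in \eqref{sys} with $t$ replaced by $-t$. For every horizon $T$, the function $U(t-T)$ solves the adjoint system, and \eqref{cost} gives the result.
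\end{proof}

\section{Observability Estimate and Null Controllability}

We assume $(H_1)$. Under $(H_2)$, replace $G_1$ by $G_2$ and exchange the two equations in Step 2 of Proposition \ref{interp}. That step is local and takes place away from $x=0$, so it is unaffected.

We use the commutator method of \cite{FI,CMV08}, a local energy estimate as in \cite{GT}, and the telescoping argument of \cite{Mi10}. The new point is the choice of weights. For $\alpha\ge1$ the two weights differ by a small power of $m$, and the surplus in the estimate for the heat equation absorbs this factor.

\subsection{A Carleman Estimate with Two Weights}
Fix open intervals $\omega_0\Subset\omega\Subset\omega'\Subset G_1$. Fix $\psi\in C^\infty([0,2])$ with $\psi(x)=1+x$ to the left of $\omega_0$ and $\psi(x)=-x^{-2}$ to its right. For $1\le\ell\le\log m$, put $X=\sqrt{x^2+(\ell/m)^2}$ and
\[
\begin{array}{llll}
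\kappa_1=1,&\gamma_1=m,&q_1=m\psi(x),&Y_1=m^2,\\[1mm]
\kappa_2=x^\alpha,\quad&\gamma_2=mX^{\alpha-1},\quad&q_2=x\gamma_2\psi(X),\quad&Y_2=\gamma_2^2x^\beta .
\end{array}
\]
The spatial weights are $\phi_j(x)=\int_0^xq_j/\kappa_j$. Thus $\phi_1'=m\psi(x)$ and $\phi_2'=m(X/x)^{\alpha-1}\psi(X)$. We have $|X-x|\le\ell/m$ and, by scaling, $\int_0^\infty|(X/x)^{\alpha-1}-1|\,dx\lesssim\ell/m$. Hence there is $C_0\ge1$, independent of $m$ and $\ell$, such that
\begin{equation}\label{close}
|\phi_1-\phi_2|\le C_0\ell,\qquad|\phi_j|\le C_0m .
\end{equation}

Let $L_1=A$ and $L_2=\bar A$. We drop the index in statements valid for both. Since $q_2/x$ is bounded, \eqref{trace} shows that multiplication by $e^{\pm\phi}$ preserves $\cD(L)$. We have
\[
e^\phi Le^{-\phi}=S+B,\qquad S=L+q^2/\kappa,\qquad B=-2q\partial_x-q' .
\]
Here $S$ is self-adjoint, and $\langle Bv,v\rangle=0$ for $v\in\cD(L)$.

\begin{lemma}\label{comm}
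There is a constant $\ell_0\geq1$ such that, for large $m$, $\ell_0\le\ell\le\log m$, $\lambda\in\R$ and $v\in\cD(L)$,
\[
\int_I(\gamma^2+\gamma Y+|\lambda|\gamma)v^2\lesssim\|(S-\lambda)v\|^2+2\langle Sv,Bv\rangle+m^4\|v\|_{H^1(\omega)}^2 .
\]
\end{lemma}

\begin{proof}
{\it Step 1.} Let $Q=\int_I\gamma(\kappa v_x^2+Yv^2)$ and $\Gamma=4q'-2q\kappa'/\kappa$. We integrate by parts on $(\e,1)$ and let $\e\to0$. The boundary term $-2[\kappa qv_x^2]_\e^1$ is nonnegative, because $q(\e)>0>q(1)$. The other boundary terms tend to zero by \eqref{trace}. This gives
\begin{equation}\label{ibp}
2\langle Sv,Bv\rangle\ge\int_I\Gamma\Big(\kappa v_x^2+\frac{q^2}\kappa v^2\Big)+2\int_I\kappa q''vv_x .
\end{equation}
We have $\Gamma_1=4m\psi'(x)$ and, with $s=x^2/X^2$,
\[
\Gamma_2=\gamma_2\big[\big(2\beta(1-s)+2\alpha s\big)\psi(X)+4sX\psi'(X)\big].
\]
To the left of $\omega$, the bracket is at least $2\min\{\alpha,\beta\}$. To the right of $\omega$, it is at least $(8s-4)X^{-2}$, and $s\to1$ there as $m\to\infty$. So $\Gamma\gtrsim\gamma$ and $q^2/\kappa\asymp Y$ outside $\omega$. In $\omega$ we have $|\Gamma|+\gamma\lesssim m$ and $q^2/\kappa\lesssim Y\lesssim m^2$.

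Next,
\begin{equation}\label{small}
\sqrt\kappa\,(|q''|+|\gamma'|)\lesssim\ell^{-1}\gamma\sqrt Y .
\end{equation}
This is clear for $j=1$. For $j=2$ we have $|q''|+|\gamma'|\lesssim mxX^{\alpha-3}$, so the left side divided by $\gamma\sqrt Y$ is $O(x^\alpha X^{-\alpha-1}/m)=O(1/\ell)$. By \eqref{small}, the last term of \eqref{ibp} is $O(Q/\ell)$. Taking $\ell_0$ large, we get
\[
Q\lesssim2\langle Sv,Bv\rangle+m^4\|v\|^2_{H^1(\omega)} .
\]

{\it Step 2.} We claim that $\|\gamma v\|^2\lesssim Q$. This is clear for $j=1$. For $j=2$ we have $x\gamma=\sqrt{\kappa Y}$, so \eqref{trace} and \eqref{small} give
\[
\int_I\gamma^2v^2=-2\int_Ix\gamma^2vv_x-2\int_Ix\gamma\gamma'v^2\lesssim Q .
\]
Another integration by parts, with \eqref{small}, gives $|\langle Sv,\gamma v\rangle|\lesssim Q$. Therefore
\[
|\lambda|\int_I\gamma v^2\le\|(S-\lambda)v\|\,\|\gamma v\|+|\langle Sv,\gamma v\rangle|\lesssim\|(S-\lambda)v\|^2+Q .
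\]
Together with Step 1, these estimates prove the lemma.
\end{proof}

From now on, $\ell=\ell_0$ if $\alpha<1$, and $\ell=(\log m)/(4C_0)$ if $\alpha\ge1$. For a constant $C_*\ge1$, we put
\[
\tau_m=\frac{C_*}m\quad(\alpha<1),\qquad \tau_m=C_*\Big(\frac{\log m}m\Big)^\beta\quad(\alpha\ge1).
\]
In both cases $\tau_m\ge1/m$. We write $\|\cdot\|_2$ for the norm of $L^2(I\times\R)$.

\begin{proposition}\label{carl}
There is $C_*$ such that, for large $m$, there is a nonnegative $h\in C^2(\R)$ with
\begin{equation}\label{hprop}
h\le2\ \text{ for }|t|\le m^{-2},\qquad h\ge10C_0m\ \text{ for }|t|\ge\tau_m,
\end{equation}
and with the following property. Let $\mu_1=m^{3/2}$ and $\mu_2=m^{1/\theta}$. For $j=1,2$, every $v\in H^1(\R;L^2(I))\cap L^2(\R;\cD(L_j))$ with compact support in time satisfies
\[
\mu_j\|e^{\phi_j-h}v\|_2\lesssim\|e^{\phi_j-h}(v_t-L_jv)\|_2+m^3e^{C_0m}\|v\|_{L^2(\R;H^1(\omega))} .
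\]
\end{proposition}

\begin{proof}
{\it Step 1.} Let $\tilde v=e^{\phi-h}v$. Then
\[
e^{\phi-h}(v_t-Lv)=(\tilde v_t-B\tilde v)-(S-h')\tilde v .
\]
Expanding the square and integrating by parts in time, we find
\[
\|e^{\phi-h}(v_t-Lv)\|_2^2\ge\int_\R\Big(\|(S-h')\tilde v\|^2+2\langle S\tilde v,B\tilde v\rangle-h''\|\tilde v\|^2\Big)dt .
\]
Let $\mathcal G_j(\lambda)=\inf_I(\gamma_j^2+\gamma_jY_j+|\lambda|\gamma_j)$. We apply Lemma \ref{comm} with $\lambda=h'(t)$, and note that $\|\tilde v\|_{H^1(\omega)}\lesssim me^{C_0m}\|v\|_{H^1(\omega)}$. It then suffices to obtain \eqref{hprop} together with
\begin{equation}\label{need}
\mathcal G_j(0)\gtrsim\mu_j^2,\qquad h''\le\e\,\mathcal G_j(h')\qquad(j=1,2),
\end{equation}
for a small fixed $\e\in(0,1)$. Clearly $\mathcal G_1(0)\ge m^3$.

{\it Step 2. The case $\alpha\ge1$.} Both $\gamma_1$ and $\gamma_2$ are at least $\gamma_*=m^\beta\ell^{\alpha-1}\ge m^{1/\theta}$. Take $h=\cosh(\e\gamma_*t)$. Then $h''\le\e(\gamma_*^2+\gamma_*|h'|)$, which gives \eqref{need}. Since $\gamma_*\le m$ and $\gamma_*\tau_m\asymp C_*\log m$, \eqref{hprop} holds for large $C_*$.

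{\it Step 3. The case $\alpha<1$.} We have
\[
\gamma_2^2+\gamma_2Y_2\gtrsim m^3X^{2\alpha-1}.
\]
Indeed, the first term suffices for $x\le\ell_0/m$ and the second for $x\ge\ell_0/m$. As $1/m\le X\le2$, we get $\mathcal G_2(0)\gtrsim\min\{m^3,m^{2\beta}\}=\mu_2^2$. Also $X^{2\alpha-1}\ge X^\alpha/2$, and the weighted arithmetic-geometric mean inequality gives
\[
m^3X^\alpha+|\lambda|mX^{\alpha-1}\ge(m^3X^\alpha)^{1-\alpha}\big(|\lambda|mX^{\alpha-1}\big)^\alpha=m^{3-2\alpha}|\lambda|^\alpha .
\]
The same inequality with $X=1$ covers $j=1$. Thus $\mathcal G_j(\lambda)\gtrsim m^{3-2\alpha}|\lambda|^\alpha$ for $j=1,2$.

Take $h=m|\e_1mt|^r$ with $r=\beta/(1-\alpha)>2$. Since $r-2=\alpha(r-1)$,
\[
h''=r^{1-\alpha}(r-1)\,\e_1^\beta\, m^{3-2\alpha}|h'|^\alpha .
\]
So \eqref{need} holds for a small fixed $\e_1$, and then \eqref{hprop} holds for large $C_*$.
\end{proof}

\subsection{Observability Inequality and Null Controllability}

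\begin{proposition}\label{interp}
There is a constant $C_1\ge1$ with the following property. Let $\|V\|_\infty\le M$, $m\ge C_1(1+M^\theta)$, $(t',t'')\subset J$ and $t''-t'=6\tau_m$. Then every solution of \eqref{adj} satisfies
\[
\|U(t'')\|\le e^{C_1m}\|w\|_{L^2(G_1\times J)}+e^{-m}\|U(t')\| .
\]
\end{proposition}

\begin{proof}
Write $\tau=\tau_m$, and translate time so that $(t',t'')=(-3\tau,3\tau)$. We have $M\le m^{1/\theta}\le m^{3/2}$ and $M\tau=O(\sqrt m)$. Hence the exponential factor in \eqref{energy} is $e^{O(\sqrt m)}$ on this interval.

{\it Step 1. Observation of both components.} Let $\xi(t)\in[0,1]$ be a smooth cutoff supported in $[-2\tau,2\tau]$, with $\xi=1$ on $[-\tau,\tau]$ and $|\xi'|\lesssim m$. Put
\[
N_1=\|e^{\phi_1-h}\xi w\|_2,\qquad N_2=\|e^{\phi_2-h}\xi p\|_2,\qquad D=e^{C_0\ell},
\]
and $\mathcal N=\|U\|_{L^2(-2\tau,2\tau;H^1(\omega))}$. Apply Proposition \ref{carl} to $\xi w$ and $\xi p$. By \eqref{close}, \eqref{hprop} and \eqref{energy},
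\[
m^{3/2}N_1\lesssim M(N_1+DN_2)+\mathcal R,\qquad m^{1/\theta}N_2\lesssim M(N_2+DN_1)+\mathcal R,
\]
where $\mathcal R=e^{(C_0+1)m}\big(\mathcal N+e^{-10C_0m}\|U(t')\|\big)$.

If $\alpha<1$, then $D$ is a constant. If $\alpha\ge1$, then $D^2=m^{1/2}$ and $1/\theta\le1$. In both cases $D^2\lesssim m^{3/2-1/\theta}$, and so
\[
DN_1+N_2\lesssim Mm^{-1/\theta}(DN_1+N_2)+\mathcal R .
\]
For large $C_1$, this gives $N_1+N_2\lesssim\mathcal R$. On the other hand, restricting to $|t|\le m^{-2}$ and using \eqref{energy}, we get $N_1+N_2\ge e^{-(C_0+1)m}\|U(t'')\|$. Therefore
\begin{equation}\label{both}
\|U(t'')\|\le e^{5C_0m}\mathcal N+e^{-5C_0m}\|U(t')\| .
\end{equation}

{\it Step 2. Observation of $w$ alone.} Let
\[
\mathcal O=\|w\|_{L^2(\omega'\times(t',t''))},\qquad \mathcal B=\|U\|_{L^2(t',t'';H^1(\omega'))} .
\]
By \eqref{energy}, $\mathcal O\le\mathcal B\le e^m\|U(t')\|$. Choose $\xi_1,\xi_2,\xi_3\in C_c^\infty(\omega'\times(t',t'');[0,1])$ with first derivatives $O(m)$. We require $\xi_3=1$ on $\omega\times[-2\tau,2\tau]$, and $\xi_j=1$ on the support of $\xi_{j+1}$ for $j=1,2$.

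Multiplying the first equation of \eqref{adj} by $\xi_1w$ gives
\[
\mathcal O_1^2:=\iint\xi_1(w^2+w_x^2)\lesssim m^2\,\mathcal O\,\mathcal B .
\]
Integrating $\partial_t(\xi_2pw)$ gives
\[
\iint\xi_2cp^2=\iint\Big((\xi_2p)_xw_x+x^\alpha p_x(\xi_2w)_x-(\xi_2)_tpw-\xi_2(a+d)pw-\xi_2bw^2\Big).
\]
Every term on the right contains $w$ or $w_x$. Hence, by $(H_1)$,
\[
\mathcal O_2^2:=\iint\xi_2p^2\lesssim m^2\,\mathcal O_1\mathcal B .
\]
Multiplying the second equation by $\xi_3p$ gives $\iint\xi_3p_x^2\lesssim m^2\mathcal O_2\mathcal B$. Together, these estimates yield $\mathcal N\lesssim m^2\mathcal O^{1/8}\mathcal B^{7/8}$.

By Young's inequality, $e^{5C_0m}\mathcal N\le e^{C_1m}\mathcal O+e^{-3m}\mathcal B$ if $C_1$ is large. Inserting this in \eqref{both} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmU}]
Let $m_0=C_2(1+\Phi_\alpha(|J|)+M^\theta)$ and $m_j=\big(1+\frac1{2C_1}\big)^jm_0$. Then $\sum_j\tau_{m_j}\lesssim\tau_{m_0}$. By the definitions of $\tau_m$ and $\Phi_\alpha$, a large constant $C_2\ge C_1$ ensures that $6\sum_j\tau_{m_j}<|J|$.

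Let $t_0$ be the right endpoint of $J$, and put $t_{j+1}=t_j-6\tau_{m_j}$. Proposition \ref{interp}, multiplied by $e^{-2C_1m_j}$, gives
\[
e^{-2C_1m_j}\|U(t_j)\|-e^{-2C_1m_{j+1}}\|U(t_{j+1})\|\le e^{-C_1m_j}\|w\|_{L^2(G_1\times J)} .
\]
We sum over $j\ge0$ and use \eqref{energy}:
\[
\|U(T)\|\le e^{2MT}\|U(t_0)\|\lesssim e^{2MT+2C_1m_0}\|w\|_{L^2(G_1\times J)} .
\]
Since $J\subset E$, this is \eqref{obs} with the stated constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bounds follow from Theorem \ref{thmU} with $l_0=1$ and $|J|=T/2$. For $\alpha\ge1$, the lower bounds are Theorems \ref{thmT} and \ref{thmM}.

For $\alpha<1$, take $V=(0,0,1,0)$ and $p=0$. Then \eqref{obs} implies an observability inequality for the Dirichlet heat equation from $(\delta,1)\times(0,T)$. By \cite{Mi04}, the best constant $K_T$ in that inequality satisfies $\liminf_{T\to0}T\log K_T>0$.
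\end{proof}

\end{document}
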